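# Tight Lower Bounds for Diameter Clustering with Insertion-Only Dendrograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charikar, Chekuri, Feder, and Motwani showed how to insert the points of a metric space one at a time into a tree, never rearranging it, so that for every $k$ the tree contains a $k$-clustering whose maximum diameter is at most 8 times the optimum. Randomization lowers the ratio to $2e$. We prove that both ratios are optimal for insertion-only trees in general metric spaces. The lower bounds need no complexity assumption. They persist if the algorithm may use any constant multiple of $k$ clusters and finally discard all but a constant fraction of the points. The problem is therefore strictly harder than static hierarchical clustering, and strictly harder than incremental clustering with $k$ known. For known $k$ we prove lower bounds of $3+2\sqrt2\approx5.828$ (deterministic) and $3.591$ (randomized) in Hamming space, when $k$ and the dimension are unrestricted. The ratio 6 of the Clique Algorithm can thus be improved by less than three percent, even for bit vectors.

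**Key words.** incremental clustering, hierarchical clustering, minimum diameter clustering, online bidding, lower bounds

**AMS subject classifications.** 68Q17, 68W27, 68W40

## 1. Introduction

Suppose that points arrive one by one, and each must be given a permanent place in a classification tree. We ask how good the clusterings contained in the tree can be. The cost of a clustering is its largest cluster diameter, and $\mathrm{OPT}_k$ denotes the least cost of a partition of the input into at most $k$ clusters.

The question comes from the work of Charikar, Chekuri, Feder, and Motwani [3] on dynamic information retrieval. In their *incremental clustering* model the number $k$ is given. An arriving point joins a cluster or opens a new one, and clusters may be merged but never split. Their Doubling Algorithm has performance ratio 8, or $2e\approx5.437$ with randomization. They improve on it in two directions. The Clique Algorithm solves clique partition problems exactly and lowers the ratios to 6 and $3/\ln2\approx4.33$. The *oblivious* algorithm [3, Section 3.1] keeps the ratios 8 and $2e$, but serves all values of $k$ from one tree.

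It is natural to try to combine the two improvements. We show that no amount of computation allows this, as long as the tree is not rearranged.

**A Model for Oblivious Clustering.** A *dendrogram* is a rooted tree whose leaves are the input points. We identify a node with the set of leaves below it. For a dendrogram $T$, let $\mathrm{cost}_k(T)$ be the least cost of a partition of its leaves into at most $k$ nodes.

DEFINITION 1.1. *An* oblivious algorithm *receives each point together with its distances to the earlier points, and maintains a dendrogram $T_i$ on the first $i$ points. Every node of $T_{i+1}$, with the new point removed, must be empty or a node of $T_i$. The algorithm has* performance ratio *$\rho$ if its final dendrogram $T$ satisfies $E[\mathrm{cost}_k(T)]\le\rho\,\mathrm{OPT}_k$ for every fixed input sequence and every $k$.*

A new leaf may be attached to a node, to the middle of an edge, or to a new root. The algorithm need not assign levels to nodes, and the best $k$ nodes are selected with hindsight. Time and memory are unlimited. The oblivious algorithm of [3] fits this definition. It is described assuming a known upper bound on the distances, and our inputs come with such a bound.

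**Previous Work.** For known $k$, the lower bounds in [3] are $1+\sqrt2$ for deterministic algorithms and $2-\epsilon$ for randomized ones. On the line they are 2 and $2-\epsilon$. That paper also asks whether geometric spaces admit better ratios than general metrics.

Dasgupta and Long [6] obtained the ratios 8 and $2e$ for static hierarchical clustering. Das and Kenyon-Mathieu [5] showed that the factor 8 is tight for the particular algorithms of [3, 6], and proved a lower bound of 2 for all hierarchies.

The closest work to ours is that of Arutyunova and Röglin [1]. They proved that the best ratio for a static hierarchy, the *price of hierarchy*, is exactly $3+2\sqrt2$. This is the best previous lower bound for deterministic oblivious algorithms. By padding the input with remote points, it also yields the bound $3+2\sqrt2$ for known $k$ in general metrics. Since their result is tight, no static example can give more. We know of no earlier randomized lower bound above 2 for the diameter in either model.

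Menon et al. [11] study online dendrograms, with and without rearrangement, for a different objective. Kozma [10] determines the best ratio for nested sets of centers on a static input, where the clusters need not be nested.

**Overview of Results.** Our main result, Theorem 4.3, is that no oblivious algorithm for general metrics has ratio below 8, or below $2e$ if it is randomized. Our second result, Theorem 5.2, concerns known $k$ in Hamming space. Figure 1.1 gives a summary.

| Model | Previous Lower Bound | Our Lower Bound | Upper Bound [3] |
|---|---|---|---|
| Oblivious, general metrics, deterministic | 5.828 [1] | **8** | 8 |
| Oblivious, general metrics, randomized | at most 2 | **2e** | 2e |
| Known $k$, Hamming space, deterministic | 2 [3] | **5.828** | 6 |
| Known $k$, Hamming space, randomized | 2 [3] | **3.591** | 4.33 |

FIG. 1.1. *Ratios for the diameter measure, with $k$ and the dimension unrestricted.*

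In Section 2 we construct a space with many distance scales, in which the optimal number of clusters drops sharply at each scale. In Section 3 we show that any hierarchy on this space behaves like a strategy for *online bidding* [4]. Joining clusters of radius $f$ at scale $w$ produces radius $f+w$ and diameter $2f+w$. This recursive plan and the accumulation of radii follow Arutyunova and Röglin [1], although our space and our analysis are different.

To reach 8 we must force diameter $2f+2w$. We do this by hiding the optimal clusters. Each point has many candidate clusters at each scale, and the true one is disclosed only after the point has been placed. This device is adapted from the lower bound of Halldórsson and Szegedy [9] for online graph coloring. Here it must work at all scales in a single metric, without the distances giving the secret away. It must also work against an algorithm that selects its clusters after all secrets are known. Lemma 2.3 and Section 4 deal with these two difficulties.

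In Section 5 we move the construction, without the hiding, into the Hamming cube. For this we use the mod 2 homology cover of a graph, which was used to embed graphs of large girth in [2, 12].

Several questions remain. For known $k$ we do not close the gaps in Figure 1.1. Theorem 4.3 does not cover algorithms that rotate or regraft subtrees, and we do not know whether it holds in $\ell_1$ or $\ell_2$. Finally, our instances are very large, and better ratios may be possible for small inputs.

## 2. The Construction

The parameters are a rational $\alpha>1$ and positive integers $L$ and $\mu$. Set
$$w_t=\alpha^t,\qquad M=2(w_1+\cdots+w_L),\qquad h=\lceil2M\rceil .$$
We use the following result of Füredi et al. [7]: for all integers $r,s\ge2$ there are finite bipartite graphs of arbitrarily large girth with all left degrees $r$ and all right degrees $s$. By passing to a component, we may take them connected.

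We define connected weighted graphs called *$t$-blocks*, for $0\le t\le L$. Their vertices are *points* and *hubs*, and only the points will be clustered. A $t$-block has $N_t$ points, and a 0-block is a single point. For $t\ge1$, let
$$\lambda_t=8\mu LN_{t-1},\qquad m_t=4\mu^2L\lambda_t,\qquad n_t=4\mu^2L2^LN_{t-1}m_t .$$
Take a connected bipartite graph $H_t$ with left degrees $m_tN_{t-1}$, right degrees $n_t$, and girth greater than $2h+7$. Give its edges length $w_t/2$. Replace each left vertex by a $(t-1)$-block, and distribute the edges at that vertex so that each point of the block receives $m_t$ of them. The result is a $t$-block. The right vertices of $H_t$ are its *$t$-hubs*. Note that a $t$-hub has at most one neighbor in each $(t-1)$-block.

Let $\Gamma$ be an $L$-block, $X$ its set of $N=N_L$ points, and $\delta$ its shortest-path metric. From now on, blocks are the copies that occur in $\Gamma$. The number of $t$-hubs in $\Gamma$ is
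$$k_t=\frac{Nm_t}{n_t}=\frac{N}{4\mu^2L2^LN_{t-1}} .$$
Hence $k_1>k_2>\cdots>k_L$, and
$$\sum_{t=1}^L2^LN_{t-1}k_t=\frac N{4\mu^2}. \tag{2.1}$$
Every edge is longer than $1/2$, so a walk of length less than $M$ has fewer than $h$ edges.

Let $\Gamma_t$ be obtained from $\Gamma$ by contracting each $(t-1)$-block to a vertex. Thus $\Gamma_1=\Gamma$. Every edge of $\Gamma_t$ joins a block to a hub and has length at least $w_t/2$.

LEMMA 2.1. *Every cycle of $\Gamma_t$ has more than $2h+7$ edges. Consequently, the vertices within $h+3$ edges of any vertex induce a tree.*

*Proof.* Let $s\ge t$ be the highest level of a hub on the cycle. The cycle lies in one $s$-block. Contracting the $(s-1)$-blocks turns it into a nonempty closed walk in $H_s$ with no repeated edge. Such a walk contains a cycle of $H_s$. □

The next lemma says that all short routes between two blocks leave and enter through the same points.

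LEMMA 2.2. *Let $A$ and $B$ be distinct $(t-1)$-blocks. Let $a=1$ if they have a common neighbor in $\Gamma_t$, and $a=2$ otherwise. There are points $p\in A$ and $p'\in B$ such that all points $u\in A$ and $v\in B$ with $\delta(u,v)<M$ satisfy*
$$\delta(u,v)\ge\delta(u,p)+a\,w_t+\delta(p',v).$$

*Proof.* We may assume that some such pair $u,v$ exists. Then $B$ lies in the tree around $A$ given by Lemma 2.1. The tree path from $A$ to $B$ has at least $2a$ edges. Viewed in $\Gamma$, its first edge starts at a point $p\in A$, and its last edge ends at a point $p'\in B$.

Any walk of length less than $M$ from $A$ to $B$ projects into this tree. It therefore traverses every edge of the path, and the first traversals occur in order. Splitting a shortest walk from $u$ to $v$ at the corresponding visits to $p$ and $p'$ gives the inequality. □

**The Hidden Clusters.** Fix an order of $X$ in which the points of every block are consecutive. This is the arrival order. For each $t$, each point chooses one of its $m_t$ adjacent $t$-hubs as its *$t$-home*. All choices are uniform and independent. A $(t-1)$-block is *active at* a $t$-hub $g$ if it contains a neighbor of $g$ whose $t$-home is $g$.

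Consider distinct points $u,v$, with $u$ the earlier. Let $t$ be the least level at which they lie in a common block, and let $A\ni u$ and $B\ni v$ be their $(t-1)$-blocks. By Lemma 2.1, at most one $t$-hub is adjacent to both $A$ and $B$. Define the symmetric *penalty*
$$\pi(u,v)=\begin{cases}w_t&\text{if there is such a hub and $A$ is not active at it,}\\0&\text{otherwise,}\end{cases}$$
with $\pi(u,u)=0$. Put
$$d(u,v)=\min\{M,\ \delta(u,v)+\pi(u,v)\}.$$
In particular, $d(u,v)<M$ implies $d(u,v)=\delta(u,v)+\pi(u,v)$.

LEMMA 2.3. *For every choice of homes:*

1. *$d$ is a metric on $X$;*
2. *in this metric, $\mathrm{OPT}_{k_t}\le w_t$ for $1\le t\le L$;*
3. *for every $(t-1)$-block $B$, the distances among the points up to the end of $B$ do not depend on the $t$-homes of the points of $B$.*

*Proof.* For part 1 we must show that $d(u,v)\le d(u,z)+d(z,v)$. We may assume that the right side is less than $M$. If $\pi(u,v)=0$, the triangle inequality for $\delta$ suffices. Otherwise let $t,A,B$ be as above, and let $g$ be the common hub. If $z\in A$ then $\pi(z,v)=w_t$, and if $z\in B$ then $\pi(u,z)=w_t$. In both cases we are done.

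In the remaining case, concatenate shortest walks from $u$ to $z$ and from $z$ to $v$. The result projects into the tree around $A$ in $\Gamma_t$ and visits a third block. It therefore crosses an edge outside the path $A,g,B$, and later crosses the same edge backwards. Delete these two crossings and everything between them. What remains is a walk in $\Gamma$ from $u$ to $v$ that is shorter by at least $w_t$. Hence $\delta(u,v)+w_t\le\delta(u,z)+\delta(z,v)$, as required.

For part 2, group the points by their $t$-homes. Two points with the same $t$-home $g$ lie in distinct $(t-1)$-blocks, both active at $g$. Their penalty is zero, and the path through $g$ has length $w_t$.

For part 3, the $t$-homes of the points of $B$ affect only penalties between $B$ and later points. □

## 3. Bid Sequences

We describe the quality of a hierarchy by a nondecreasing vector $c=(c_1,\dots,c_L)$, where $c_\ell$ is its cost at scale $w_\ell$. The parameter $\kappa$ below will be 1 for the metric $\delta$ and 2 for the metric $d$.

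DEFINITION 3.1. *Fix $\kappa\in\{1,2\}$. A* bid sequence *is a sequence of integers $0=b_0<b_1<\cdots<b_j\le L$. Its* weight *is $w_{b_1}+\cdots+w_{b_j}$, and its $i$th* charge *is*
$$\chi_i=\kappa\,w_{b_i}+2(w_{b_1}+\cdots+w_{b_{i-1}}).$$
*The sequence is* affordable *for a nondecreasing vector $c$ if $c_{b_{i-1}+1}\ge\chi_i$ for $1\le i\le j$. The vector $c$ is* $\kappa$-expensive *if some affordable sequence ends at $L$.*

All weights and charges are at most $M$. Define
$$\rho_\kappa=(\sqrt\kappa+\sqrt2)^2,\qquad\sigma_\kappa=\min_{y>1}\frac{\kappa(y-1)+2}{\ln y}.$$
Thus $\rho_2=8$, $\sigma_2=2e$, $\rho_1=3+2\sqrt2$, and $\sigma_1=3.5911\ldots$.

LEMMA 3.2. *For every $\epsilon\in(0,1)$ there are a rational $\alpha>1$ and an integer $L$ such that:*

1. *every $\kappa$-expensive vector has $c_\ell>(\rho_\kappa-\epsilon)w_\ell$ for some $\ell$;*
2. *every random $\kappa$-expensive vector has $E[c_\ell]>(\sigma_\kappa-\epsilon)w_\ell$ for some $\ell$.*

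For $\kappa=2$ these are the known bounds 4 and $e$ for online bidding [4], doubled. The constant $\rho_1$ arises in the same way in [1], and $\sigma_1$ is familiar from the minimum latency problem [8]. Appendix A proves all four bounds.

We now show that hierarchies on $X$ have expensive cost vectors. For the rest of this section, fix $0\le L'\le L$, a set $G\subseteq X$, and partitions $P_1,\dots,P_{L'}$ of $G$, each refining the next, such that
$$\sum_{\ell=1}^{L'}2^LN_{\ell-1}|P_\ell|<|G|. \tag{3.1}$$

DEFINITION 3.3. *For $q\in S\subseteq X$, the* rank *of $q$ in $S$ is the largest $t\ge1$ such that $S$ meets at least three of the $(t-1)$-blocks inside the $t$-block of $q$. If there is no such $t$, the rank is 0.*

LEMMA 3.4. *There is a nonempty $G'\subseteq G$ such that, for all $1\le\ell\le L'$ and $C\in P_\ell$, every point of $C\cap G'$ has rank at least $\ell$ in $C\cap G'$.*

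*Proof.* Start with $G'=G$. While some point violates the condition for some pair $(\ell,C)$, delete that point and assign it to the pair.

Let $R$ be the set of all points assigned to $(\ell,C)$. Consider a $t$-block $K$ that meets $R$, where $t\ge\ell$. When the first point of $R\cap K$ was deleted, all of $R\cap K$ was still present, and that point had rank less than $t$. So $R$ meets at most two $(t-1)$-blocks inside $K$.

Applying this for $t=L,L-1,\dots,\ell$ shows that $R$ meets at most $2^L$ blocks of level $\ell-1$. Hence $|R|\le2^LN_{\ell-1}$. By (3.1), some point is never deleted. □

Call a set of points *scattered* if, for every $t$ and every $t$-hub $g$, it meets at most one $(t-1)$-block that is active at $g$.

LEMMA 3.5. *Let $c$ be nondecreasing, with $c_\ell<M$ exactly when $\ell\le L'$.*

1. *If, for all $\ell\le L'$, every cluster of $P_\ell$ has $\delta$-diameter at most $c_\ell$, then $c$ is 1-expensive.*
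2. *If, for all $\ell\le L'$, every cluster of $P_\ell$ is scattered and has $d$-diameter at most $c_\ell$, then $c$ is 2-expensive.*

*Proof.* Let $\kappa=1$ in the first case and $\kappa=2$ in the second. In both cases the clusters of $P_\ell$ have $\delta$-diameter at most $c_\ell<M$. Restrict the partitions to the set $G'$ of Lemma 3.4, and let $P_0$ be the partition of $G'$ into singletons.

For $q\in G'$, let $r_\ell(q)$ be the rank of $q$ in its cluster of $P_\ell$. Let $S_\ell(q)$ be the part of that cluster inside the $r_\ell(q)$-block of $q$. Then $r_\ell(q)\ge\ell$, and both $r_\ell(q)$ and $S_\ell(q)$ are nondecreasing in $\ell$. If $q'\in S_\ell(q)$, then $q$ and $q'$ share their cluster and their blocks at all levels from $r_\ell(q)$ upward. In that case $r_\ell(q')=r_\ell(q)$ and $S_\ell(q')=S_\ell(q)$.

Let $F(t)$ be the least weight of an affordable sequence ending at $t$, or $\infty$ if there is none. Note that $F(0)=0$.

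CLAIM 3.6. *Let $0\le\ell\le L'$, $q\in G'$, and $t=r_\ell(q)$. Then $F(t)<\infty$, and for every $z\in X$ there is an $s\in S_\ell(q)$ with $\delta(z,s)\ge F(t)$.*

We use induction on $\ell$. For $\ell=0$ we have $t=0$, and the claim is trivial. For $\ell\ge1$, choose $q_1,q_2,q_3\in S_\ell(q)$ in distinct $(t-1)$-blocks $B_1,B_2,B_3$, numbered in order of arrival. Put $t_i=r_{\ell-1}(q_i)$ and $S_i=S_{\ell-1}(q_i)$. Then $\ell-1\le t_i\le t$ and $S_i\subseteq S_\ell(q)$.

If some $t_i$ equals $t$, the induction hypothesis gives the claim. So assume that all $t_i<t$, which implies $S_i\subseteq B_i$. Let $t^*\in\{t_1,t_2,t_3\}$ minimize $F$, and put $f=F(t^*)$. We first show that
$$c_\ell\ge2f+\kappa w_t. \tag{3.2}$$

For $i\ne j$, apply Lemma 2.2 to $B_i$ and $B_j$, obtaining $p$, $p'$, and $a_{ij}\in\{1,2\}$. By the induction hypothesis there are $u\in S_i$ and $v\in S_j$ with $\delta(u,p)\ge f$ and $\delta(p',v)\ge f$. Therefore
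$$\delta(u,v)\ge2f+a_{ij}w_t. \tag{3.3}$$
This proves (3.2) if $\kappa=1$, or if some $a_{ij}=2$.

Otherwise $\kappa=2$, and each two of the three blocks have a common neighbor in $\Gamma_t$. Since $\Gamma_t$ has no 6-cycle, a single hub $g$ is adjacent to all three. It is a $t$-hub, because the three blocks lie in one $t$-block, where a higher hub has at most one neighbor. The cluster is scattered, so $B_i$ is not active at $g$ for some $i\in\{1,2\}$. Every pair of points from $B_i$ and $B_3$ then has penalty $w_t$. Adding this penalty to (3.3) proves (3.2).

Since $\ell\le t^*+1\le t$, we get $c_{t^*+1}\ge2f+\kappa w_t$. So appending $t$ to a lightest affordable sequence ending at $t^*$ gives an affordable sequence. Hence $F(t)\le f+w_t$.

Now let $z\in X$, and choose $i$ with $z\notin B_i$. If some $s\in S_i$ has $\delta(z,s)\ge M$, we are done, because $F(t)\le M$. Otherwise apply Lemma 2.2 to the $(t-1)$-block of $z$ and to $B_i$. It gives a point $p'$ with $\delta(z,s)\ge w_t+\delta(p',s)$ for all $s\in S_i$. By the induction hypothesis, the right side is at least $w_t+f\ge F(t)$ for some $s$. This proves the claim.

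Taking $\ell=L'$ gives an affordable sequence ending at some $t\ge L'$. If $t<L$, then $c_{t+1}\ge M$, and we may append $L$. □

## 4. Oblivious Clustering

The optimal clusters of Lemma 2.3 consist of points from blocks active at a common hub. We now show that the clusters of an oblivious algorithm, in contrast, become scattered once a few points are removed.

Fix an oblivious algorithm and its random bits, and present $(X,d)$ with random homes. The algorithm may know everything about the construction except the homes. Let $T$ be its final dendrogram. At the end, we let it select any set $Y\subseteq X$ with $|Y|\ge N/\mu$, and we judge it only on the dendrogram $T|_Y$ obtained by deleting the other leaves. Put
$$c_\ell=\mathrm{cost}_{\mu k_\ell}(T|_Y).$$
This vector is nondecreasing.

We first extract from the tree a short list of guesses about the homes. Fix a point $q$ and a level $t$, and let $B$ be the $(t-1)$-block of $q$. Let $g$ be a $t$-hub adjacent to $B$. We say that a set *reaches $g$ before $B$* if it meets a $(t-1)$-block that is adjacent to $g$ and arrives before $B$.

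Let $T_B$ be the dendrogram just after the last point of $B$ is inserted. Walk from the leaf $q$ to the root of $T_B$. List the $t$-hubs adjacent to $B$ in the order in which the nodes on this walk first reach them before $B$, breaking ties by a fixed rule. The first $\lambda_t$ hubs of the list, or all of them if there are fewer, are the *$t$-guesses* of $q$. Call $q$ *lucky* if, for some $t$, its $(t-1)$-block is active at one of its $t$-guesses.

LEMMA 4.1. *With probability at least $1-1/\mu$, at most $N/(4\mu)$ points are lucky.*

*Proof.* Fix $q,t,B$ as above, and condition on all homes except the $t$-homes of the points of $B$. By Lemma 2.3(3), this determines $T_B$, and hence the $t$-guesses of $q$. The block $B$ is active at each guess with probability $1/m_t$. So $q$ is lucky with probability at most $\sum_t\lambda_t/m_t=1/(4\mu^2)$. Markov's inequality completes the proof. □

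A cluster chosen with hindsight may reach more hubs than the guesses cover. The large girth makes this rare.

LEMMA 4.2. *If at most $N/(4\mu)$ points are lucky, then $c$ is 2-expensive, whichever set $Y$ is selected.*

*Proof.* Let $L'$ be the number of indices $\ell$ with $c_\ell<M$. If $L'=0$, the sequence $0,L$ is affordable. So assume $L'\ge1$.

For $\ell\le L'$, let $\mathcal C_\ell$ consist of the maximal nodes $C$ of $T$ for which $C\cap Y$ is empty or has $d$-diameter at most $c_\ell$. Each $\mathcal C_\ell$ partitions $X$ and refines the next. By the definition of $c_\ell$, at most $\mu k_\ell$ members of $\mathcal C_\ell$ meet $Y$.

Let $q\in Y$ have $(t-1)$-block $B$. Call $q$ *$t$-crowded* if the member of $\mathcal C_{L'}$ containing $q$ reaches, before $B$, more than $\lambda_t$ of the $t$-hubs adjacent to $B$.

To count crowded points, fix $t$ and a node $C\in\mathcal C_{L'}$ that meets $Y$. Fix a $(t-1)$-block $A$ that meets $C\cap Y$. Since $c_{L'}<M$, every $(t-1)$-block meeting $C\cap Y$ is within $h$ edges of $A$ in $\Gamma_t$. Let $\mathcal B$ be the set of $(t-1)$-blocks that meet $C$ and are within $h+2$ edges of $A$. Let $\mathcal H$ be the set of $t$-hubs with at least two neighbors in $\mathcal B$. By Lemma 2.1, $\mathcal B\cup\mathcal H$ induces a forest. Its number $\gamma$ of edges satisfies
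$$2|\mathcal H|\le\gamma\le|\mathcal H|+|\mathcal B|,$$
so $\gamma\le2|\mathcal B|\le2|C|$.

The block of a $t$-crowded point of $C$ has degree greater than $\lambda_t$ in this forest. Hence $C$ contains at most $2|C|N_{t-1}/\lambda_t=|C|/(4\mu L)$ such points. Summing over $C$ and $t$, at most $N/(4\mu)$ points are crowded at some level.

Let $G$ be the set of points of $Y$ that are neither lucky nor crowded. Then $|G|\ge N/(2\mu)$. We claim that $C\cap G$ is scattered for every $C\in\mathcal C_{L'}$.

Suppose that $C\cap G$ meets two $(t-1)$-blocks adjacent to a $t$-hub $g$. Let $B$ be the later one, and take $q\in B\cap C\cap G$. Then $C$ reaches $g$ before $B$. By Definition 1.1, the points of $C$ that have arrived by the end of $B$ form a node of $T_B$. This node contains $q$ and reaches the same hubs before $B$ as $C$ does. These hubs therefore form an initial segment of the list of $q$. Since $q$ is not crowded, the segment has length at most $\lambda_t$, so $g$ is a $t$-guess of $q$. Since $q$ is not lucky, $B$ is not active at $g$. This proves the claim.

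Let $P_\ell$ be the partition of $G$ induced by $\mathcal C_\ell$. Its clusters are scattered and have $d$-diameter at most $c_\ell$. Also $|P_\ell|\le\mu k_\ell$, so by (2.1) the left side of (3.1) is at most $N/(4\mu)<|G|$. Lemma 3.5(2) now applies. □

THEOREM 4.3. *Let $\epsilon>0$, and let $\mu$ be a positive integer. In general metric spaces:*

1. *For every deterministic oblivious algorithm there are an input and a $k$ with $\mathrm{cost}_{\mu k}(T)>(8-\epsilon)\,\mathrm{OPT}_k$.*
2. *For every randomized oblivious algorithm there are a fixed input and a $k$ with $E[\mathrm{cost}_{\mu k}(T)]>(2e-\epsilon)\,\mathrm{OPT}_k$.*

*Both statements remain true if, after the last insertion, the algorithm may delete any set of leaves (the same for all $k$), provided that at least a $1/\mu$ fraction remains.*

*Proof.* Increasing $\mu$ only helps the algorithm, so we may assume $\epsilon<1$ and $\mu\ge12/\epsilon$. Choose $\alpha$ and $L$ by Lemma 3.2, for $\kappa=2$ and error $\epsilon/2$. By Lemmas 4.1 and 4.2, the vector $c$ is 2-expensive with probability at least $1-1/\mu$. By Lemma 2.3, $\mathrm{OPT}_{k_\ell}\le w_\ell$ for every choice of homes.

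For a deterministic algorithm, fix homes for which $c$ is 2-expensive. Lemma 3.2(1) gives an index $\ell$, and we take $k=k_\ell$.

For a randomized algorithm, apply Lemma 3.2(2) to $c$ conditioned on being 2-expensive. For some $\ell$, the expectation over the homes and the random bits satisfies
$$E[c_\ell]>(1-1/\mu)(2e-\epsilon/2)\,w_\ell>(2e-\epsilon)\,w_\ell .$$
Some fixed choice of homes gives at least this expectation. Again take $k=k_\ell$. □

Combining the case $\mu=1$ with the algorithms of [3, Section 3.1] gives the exact ratios.

COROLLARY 4.4. *For the diameter measure in general metric spaces, the best performance ratio of an oblivious algorithm is 8 in the deterministic case and $2e$ in the randomized case.*

## 5. Incremental Clustering in Hamming Space

We now let $k$ be known. We use only that the algorithm keeps at most $k$ clusters and never splits one.

Take the graph $\Gamma$ of Section 2 with $\mu=1$, and fix a point $o$. For a vertex $x$ of $\Gamma$, let $Z_x$ be the family of edge sets whose set of odd-degree vertices is $\{o\}\triangle\{x\}$. Since $\Gamma$ is connected, these families are distinct cosets of its cycle space over $GF(2)$. In particular, they have a common size $D$.

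Let $Z=\bigcup_{p\in X}Z_p$, and write $\phi(v)=p$ for $v\in Z_p$. The distance $\|v-v'\|$ between two edge sets is the total length of $v\triangle v'$. This is a Hamming distance with rational weights. After scaling and repeating coordinates, it is an ordinary Hamming distance.

LEMMA 5.1.

1. *For each $t$, the set $Z$ can be covered by $Dk_t$ sets of diameter at most $w_t$.*
2. *If $v,v'\in Z$ and $0<\|v-v'\|<M$, then $0<\delta(\phi(v),\phi(v'))\le\|v-v'\|$.*

*Proof.* For each $t$-hub $g$ and each $u\in Z_g$, take the set of all $u\triangle\{gp\}$, where $p$ is a neighbor of $g$. There are $Dk_t$ such sets, each of diameter $w_t$. To see that $v\in Z_p$ is covered, take any $t$-hub $g$ adjacent to $p$, and let $u=v\triangle\{gp\}$.

In part 2, the set $v\triangle v'$ is nonempty and has fewer than $h$ edges. By Lemma 2.1 it is a forest. Its set of odd-degree vertices is $\{\phi(v)\}\triangle\{\phi(v')\}$. So it is a path joining the distinct points $\phi(v)$ and $\phi(v')$. □

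THEOREM 5.2. *For every $\epsilon>0$ there are $k$ and $n$ such that, for incremental clustering into $k$ clusters in the Hamming cube $\{0,1\}^n$ under the diameter measure, every deterministic algorithm has performance ratio greater than $3+2\sqrt2-\epsilon$, and every randomized algorithm has performance ratio greater than $\sigma_1-\epsilon$, where $\sigma_1=3.5911\ldots$.*

*Proof.* Assume $\epsilon<1$, and choose $\alpha$ and $L$ by Lemma 3.2 for $\kappa=1$. Let $k=|Z|=DN$. Present the points of $Z$, followed by $k-Dk_L$ *remote* points. Each remote point is the indicator vector of its own new coordinate of weight $M$.

Let $I_\ell$ be the prefix containing $k-Dk_\ell$ remote points. By Lemma 5.1(1), its optimal cost is at most $w_\ell$. Fix the random bits of the algorithm, and let $c_\ell$ be its cost after $I_\ell$. Clusters only grow, so $c$ is nondecreasing. By Lemma 3.2, it suffices to show that $c$ is 1-expensive.

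Let $L'$ be the number of indices with $c_\ell<M$. As before, we may assume $L'\ge1$. For $\ell\le L'$, every remote point of $I_\ell$ is a singleton cluster. The algorithm therefore has a partition $Q_\ell$ of $Z$ into at most $Dk_\ell$ clusters, and each $Q_\ell$ refines the next. By (2.1),
$$\sum_{\ell\le L'}2^LN_{\ell-1}|Q_\ell|\le DN/4<|Z| .$$
Both ends of this inequality are sums over the clusters of $Q_{L'}$. Hence some $C\in Q_{L'}$ satisfies
$$\sum_{\ell\le L'}2^LN_{\ell-1}\,\bigl|\{C'\in Q_\ell:C'\subseteq C\}\bigr|<|C| .$$
By Lemma 5.1(2), $\phi$ is injective on $C$ and does not increase distances there. So the set $G=\phi(C)$, with the images of these partitions, satisfies (3.1) and the hypothesis of Lemma 3.5(1). □

The proof uses only that the partitions $Q_\ell$ are nested, so it applies equally to a static hierarchical clustering of $Z$. Every finite metric space has a hierarchical clustering with ratio at most $3+2\sqrt2$ [1, Theorem 3]. This gives the following result.

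COROLLARY 5.3. *The price of hierarchy for the diameter measure in Hamming spaces of unrestricted dimension is exactly $3+2\sqrt2$.*

## Appendix A. Bounds for Bidding

*Proof of Lemma 3.2.* We show that both parts hold when $\alpha$ is close enough to 1 and $L$ is then large enough. Let $b_0<\cdots<b_j=L$ be affordable for $c$. Write $x_i=w_{b_i}$ and $s_i=x_1+\cdots+x_i$, so that $x_0=1$, $s_0=0$, and $x_j=\alpha^L$.

For part 1, let $\rho=\alpha(\rho_\kappa-\epsilon)$, with $\alpha$ small enough that $\theta=\rho/\rho_\kappa<1$. Suppose that $c_\ell\le(\rho_\kappa-\epsilon)w_\ell$ for all $\ell$. Affordability gives
$$\kappa x_{i+1}+2s_i\le\rho x_i\qquad(0\le i<j).$$
In particular $x_{i+1}\le\rho x_i$, and so $\alpha^L\le\rho^j$.

For $i\ge1$ put $a_i=x_i/s_i$. Fix $1\le i<j$, and let $u=x_{i+1}/s_i$. Then $\kappa u+2\le\rho a_i$ and $a_{i+1}=u/(1+u)$. Moreover,
$$\frac{\kappa u+2}{a_{i+1}}=\kappa+2+\kappa u+\frac2u\ge\kappa+2+2\sqrt{2\kappa}=\rho_\kappa .$$
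It follows that $a_{i+1}\le\theta a_i$. Since $a_1=1$, we get $2/\rho\le a_i\le\theta^{i-1}$ for $1\le i<j$. This bounds $j$ independently of $L$, which contradicts $\alpha^L\le\rho^j$ for large $L$.

For part 2, note that $c_\ell\ge\chi_i$ for $b_{i-1}<\ell\le b_i$, and that $(\alpha-1)/w_\ell=1/w_{\ell-1}-1/w_\ell$. With $\chi_0=0$, this gives
$$(\alpha-1)\sum_{\ell=1}^L\frac{c_\ell}{w_\ell}+\frac{c_L}{w_L}\ \ge\ \sum_{i=1}^j\chi_i\Bigl(\frac1{x_{i-1}}-\frac1{x_i}\Bigr)+\frac{\chi_j}{x_j}\ =\ \sum_{i=1}^j\frac{\chi_i-\chi_{i-1}}{x_{i-1}} .$$
Let $y_i=x_i/x_{i-1}$. The $i$th term of the last sum equals $\kappa(y_i-1)+2$, except that the first term is smaller by $2-\kappa\le1$. So the sum is at least
$$\sigma_\kappa\sum_i\ln y_i-1=\sigma_\kappa L\ln\alpha-1 .$$
This bound holds for every $\kappa$-expensive vector. Taking expectations,
$$\max_\ell\frac{E[c_\ell]}{w_\ell}\ \ge\ \frac{\sigma_\kappa L\ln\alpha-1}{(\alpha-1)L+1}.$$
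As $L\to\infty$ the right side tends to $\sigma_\kappa\ln\alpha/(\alpha-1)$, which exceeds $\sigma_\kappa-\epsilon$ when $\alpha$ is close to 1. □
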